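# When Do Soft and Hard Neumann Constraints Certify a Critic on the Hypercube?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A critic for a reflected diffusion is trained by making its Bellman, terminal and Neumann residuals small. We ask whether this forces it to be close to the value function. For drift control on a hypercube with constant noise covariance, we settle the question in every dimension and for every $L^p$ loss, $1<p<\infty$. The soft and the hard Neumann constraint each have a critical exponent, determined by exit times of Brownian motion from cones. Above this exponent the residuals bound the error. At or below it, the residuals can tend to zero while the critic tends to infinity. The hard exponent is strictly smaller exactly when the noise is correlated. For the mean-square loss, the soft constraint fails on the square exactly when the absolute correlation is at least $1/2$. When all correlations equal $1/2$, the hard constraint fails exactly from dimension five on. One model-independent change of the sampling law removes all these failures.

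## 1 Introduction

Reinforcement learning (RL) estimates a value function by enforcing, approximately, the consistency conditions that characterize it. In continuous time these conditions take the form of a Bellman equation or a martingale property (Wang, Zariphopoulou and Zhou, 2020; Jia and Zhou, 2022). Bo, Huang and Lu (2026) extended this approach to diffusions reflected in a hypercube, where a Neumann condition appears. They impose it either by a penalty (the soft constraint) or through cosine features in the manner of Straub et al. (2025) (the hard constraint). Their verification lemma shows that a smooth critic with zero residuals is the value function. Training, however, only makes the residuals small on average. This paper determines when that is enough.

Related questions have been studied for physics-informed networks. For elliptic Dirichlet problems, Müller and Zeinhofer (2022) showed that exact boundary values give $H^2$ error bounds, whereas a penalty gives only $H^{1/2}$ bounds; see also Tepakbong et al. (2026). There, both losses still control the $L^2$ error. Wang, Li, He and Wang (2022) showed that the $L^2$ loss can be unstable for high-dimensional Hamilton–Jacobi–Bellman equations with superlinear Hamiltonians. The failure found here has a different cause. It occurs for a linear equation, even with constant coefficients, and comes from the corners of the domain.

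In the plane, the corner behavior of reflected Brownian motion is classical (Varadhan and Williams, 1985). The singularity behind our two-dimensional thresholds is visible in the stationary densities of Harrison, Landau and Shepp (1985). Dong and Kim (2014) used planar corner singularities to disprove $W^{2,p}$ estimates, $p\ne2$, for piecewise constant coefficients. In higher dimensions, singularities along faces of every codimension interact. We handle them through the duality between reflection and absorption (Siegmund, 1976; Błaszczyszyn and Sigman, 1999). Our contributions are the following.

(i) We bound the transition density of correlated, normally reflected Brownian motion near all faces of the hypercube at once.

(ii) We identify the critical exponents $p_H$ and $p_S$ of the hard and soft constraints. Above them the loss controls the critic, uniformly over policies. At or below them it gives no control. We also construct a sampling law under which every $p>1$ works.

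(iii) We make the criterion explicit for the mean-square loss. With a common positive correlation, the amount that the hard constraint tolerates in dimension $n$ is of order $1/n$. At correlation $1/2$, its validity in dimension four is equivalent to the theorem that four Brownian pursuers catch their prey in finite mean time.

Section 2 defines the losses and the critical exponents, and Section 3 proves the density estimate. Sections 4 and 5 establish the positive and negative results. Section 6 treats the mean-square loss.

## 2 Problem Formulation

This section introduces the state process, the two classes of critics and the exponents attached to the faces of the hypercube.

Let $n\ge2$ and $Q=[0,1]^n$. The state follows
$$dX_s=b(s,X_s,a_s)\,ds+dB_s+dK^-_s-dK^+_s\in\mathbb R^n,\qquad X_s\in Q,\quad s\le T .$$
Here $B$ is a Brownian motion with covariance $\Sigma$, and the actions lie in a compact set $A$. The continuous nondecreasing processes $K^{-,i}$ and $K^{+,i}$ increase only when $X^i=0$ and $X^i=1$, respectively.

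**Assumption 2.1 (Coefficients and Policy).** The matrix $\Sigma$ is constant and positive definite. The drift $b$, the running reward $r$ and the feedback policy $\mu:[0,T]\times Q\to A$ are continuous, and Lipschitz in the state and action uniformly in time. The terminal reward $g$ is continuous.

We work under this assumption throughout, and write $b(t,x)$ and $r(t,x)$ for the coefficients at $a=\mu(t,x)$. The state equation has a unique strong solution (Tanaka, 1979), and the value of the policy is
$$V(t,x)=\mathbb E_{t,x}\Big[g(X_T)+\int_t^Tr(s,X_s)\,ds\Big].$$

**Remark 2.1.** A general box reduces to $Q$ by scaling coordinates. A discount rate $\beta$ is removed by multiplying values and rewards by $e^{-\beta t}$. The covariance is constant in all experiments of Bo et al. (2026). We do not treat the state- or action-dependent covariances that their theory allows.

Set $\mathcal L_0=\frac12\mathrm{Tr}(\Sigma\nabla^2)$ and $\mathcal A=\partial_t+\mathcal L_0+b\cdot\nabla$. The soft and hard critic classes are
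$$\mathcal C_S=C^2([0,T]\times Q),\qquad \mathcal C_H=\{\bar V(t,\cos\pi x_1,\dots,\cos\pi x_n):\bar V\in C^2\}.$$
Higher cosine frequencies add nothing to $\mathcal C_H$, since they are polynomials in $\cos\pi x_i$. A critic $\widehat V$ has the residuals
$$R_B=\mathcal A\widehat V+r,\qquad R_T=\widehat V(T,\cdot)-g,\qquad R_N=\partial_\nu\widehat V,$$
where $\nu$ is the outer normal of each facet. For hard critics $R_N=0$. The loss is
$$\mathcal R_p(\widehat V)=\|R_B\|_{L^p([0,T]\times Q)}+\|R_T\|_{L^p(Q)}+\|R_N\|_{L^p([0,T]\times\partial Q)}.$$

A face of $Q$ is a set $F=\{x\in Q:x_i=z_i\text{ for }i\in I\}$, with $I\neq\emptyset$ and $z\in\{0,1\}^I$. Its codimension is $k_F=|I|$. Let $B^F=((1-2z_i)B^i)_{i\in I}$, and let $\tau_y$ be the exit time of $y+B^F$ from $(0,\infty)^{k_F}$.

A linear map that makes $B^F$ standard sends this orthant to a convex cone. Define $\lambda_F>0$ by requiring that $\lambda_F(\lambda_F+k_F-2)$ be the first Dirichlet eigenvalue of the spherical section of that cone. Set $\lambda_F=1$ if $k_F=1$. We use two consequences of the heat kernel expansion in a cone (DeBlassie, 1987; Bañuelos and Smits, 1997), with $\mathbf 1=(1,\dots,1)$.

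- **(E1)** $\mathbb P(\tau_{\mathbf 1}>t)\sim ct^{-\lambda_F/2}$ as $t\to\infty$. By scaling and monotonicity, $\mathbb P(\tau_y>t)\le C(|y|/\sqrt t)^{\lambda_F}$ for all $y$ and $t$.
- **(E2)** For fixed $t>0$, the density of $\varepsilon\mathbf 1+B^F_t$ on $\{\tau_{\varepsilon\mathbf 1}>t\}$, divided by $\varepsilon^{\lambda_F}$, converges pointwise to a positive function on the open orthant as $\varepsilon\to0$.

If $k_F=2$ and $B^F$ has correlation $\rho$, then $\lambda_F=\pi/\arccos(-\rho)$. Adding coordinates shortens the exit time, so $\lambda_F>1$ whenever $k_F\ge2$. The critical exponents are
$$p_H=\max_F\frac{k_F}{\lambda_F},\qquad p_S=\max_{F:\,k_F\ge2}\frac{k_F-1}{\lambda_F-1}.\tag{2.1}$$

**Remark 2.2.** If $\Sigma$ is diagonal, then $\lambda_F=k_F$ and $p_H=p_S=1$. Otherwise some face of codimension two has $\lambda_F<2$, so $p_H>1$. Since $k/\lambda<(k-1)/(\lambda-1)$ for $1<\lambda<k$, we then have $p_H<p_S$. In all cases $p_H<n$.

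## 3 Transition Density on the Hypercube

In this section $b=0$. We estimate the transition density and deduce $L^p$ bounds for the semigroup $P_t$. Each coordinate has the law of a Brownian motion folded into $[0,1]$. Hence, for $0<t\le T$ and every interval $J$,
$$\mathbb P_x(X^i_t\in J)\le C|J|/\sqrt t,\qquad \mathbb P_x(|X^i_t-x_i|\ge a)\le2e^{-ca^2/t}.\tag{3.1}$$

Fix exponents $\gamma_F$, with $\gamma_F=1$ if $k_F=1$ and $1<\gamma_F<\lambda_F$ otherwise. We call $w$ *caloric* if $\partial_sw=\mathcal L_0w$.

**Lemma 3.1.** *Let $0\le k\le n$, $O=[0,\infty)^k\times\mathbb R^{n-k}$, $y\in O$, and*
$$D(h)=[t-h^2,t]\times\{z\in O:|z-y|_\infty\le h\}.$$
*Suppose that $w$ is continuous on $D(h)$, caloric inside, zero for $z\in\partial O$, and bounded by $M$. Then the following hold on $D(h/2)$.*

*(a) If $k\ge1$, then $|w(s,z)|\le CM(|(z_1,\dots,z_k)|/h)^{\gamma_F}$, where $F=\{x_1=\dots=x_k=0\}$.*

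*(b) For $j>k$, the derivative $\partial_jw$ is continuous, zero for $z\in\partial O$, and bounded by $CM/h$.*

*Proof.* By scaling take $h=1$. The case $k=0$ is the interior gradient estimate, so let $k\ge1$. Let $\tau$ be the time at which $z+B$ hits $\partial O$. On any fixed smaller cylinder, optional stopping gives
$$|w(s,z)|\le M\,\mathbb P\big(\tau\ge c\ \text{ or }\ \sup\nolimits_{u\le\tau}|B_u|\ge c\big).\tag{3.2}$$
For $k\ge2$, (E1) yields $\mathbb E\tau^{\gamma_F/2}\le C|(z_1,\dots,z_k)|^{\gamma_F}$. The Burkholder–Davis–Gundy and Markov inequalities then prove (a).

Next fix $i\le k$ with $z_i<1$, and let $\tau'$ be the exit time of $z_i+B^i$ from $(0,1)$. Then $\mathbb P(\tau>\tau')\le z_i$ and $\mathbb E\tau'+\mathbb E\sup_{u\le\tau'}|B_u|^2\le Cz_i$. Thus (3.2) gives
$$|w(s,z)|\le CM\min_{i\le k}z_i.\tag{3.3}$$
This proves (a) for $k=1$. Together with the interior gradient estimate, it gives $|\nabla w|\le CM$ on $D(3/4)$. Applying (3.3) to the difference quotients of $w$ in direction $j$ gives $|\partial_jw|\le CM\min_{i\le k}z_i$ on $D(1/2)$. This proves (b). ∎

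For $0<t\le T$ put $\ell=1/\lceil4+2/\sqrt t\,\rceil$, so that $c\sqrt t\le\ell\le\min(1/4,\sqrt t/2)$. Given $y\in Q^\circ$, order its coordinates by their distances $\delta_1\le\dots\le\delta_n$ to $\{0,1\}$. Let $F_k$ be the face on which the first $k$ of them take their nearest endpoint values. Set $d_k=\min(\delta_k,\ell)$, $d_{n+1}=\ell$, and
$$\omega_t(y)=\prod_{k=1}^n(d_k/d_{k+1})^{\gamma_{F_k}-k}.$$

**Proposition 3.2.** *The variable $X_t$ has a density, smooth in $Q^\circ$, that satisfies*
$$\Gamma_t(x,y)\le Ct^{-n/2}e^{-c|x-y|^2/t}\,\omega_t(y),\qquad x\in Q,\ y\in Q^\circ,\ 0<t\le T.$$

*Proof.* Replacing $X^i$ by $1-X^i$ relabels the faces without changing their exponents. We may therefore assume $0<y_1\le\dots\le y_n\le1/2$.

Let $G(s,z)=\mathbb P_x(X^i_s\le z_i\text{ for all }i)$. By (3.1), $G$ is continuous for $s>0$ and vanishes when some $z_i=0$. For $\varphi\in C_c^\infty(Q^\circ)$, the function
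$$\Phi(\xi)=\int_{[0,\infty)^n}\varphi(\xi+z)\,dz$$
has zero normal derivative on every facet. Moreover,
$$\mathbb E\Phi(X_s)=\int G(s,\cdot)\varphi,\qquad \mathbb E\mathcal L_0\Phi(X_s)=\int G(s,\cdot)\mathcal L_0\varphi .$$
Itô's formula shows that $G$ is weakly caloric in $Q^\circ$, hence smooth there. The boundary has no mass by (3.1), so $\Gamma_s(x,\cdot)=\partial_1\cdots\partial_nG(s,\cdot)$.

Form the cylinders $D(h)$ about $(t,y)$ with $O=[0,\infty)^n$, and choose $j$ maximizing $|x_j-y_j|$. If $y_j-x_j>2\ell$, let
$$w(s,z)=\mathbb P_x(X^j_s>z_j,\ X_s^i\le z_i\text{ for }i\ne j).$$
This function is caloric by the preceding argument with coordinate $j$ reversed, and $D(\ell)$ avoids $\{z_j=0\}$. Otherwise let $w=G$. In both cases $|\partial_1\cdots\partial_nw|=\Gamma$, and Lemma 3.1 applies on $D(\ell)$ with $k=n$. By (3.1), we may take $M=Ce^{-c|x-y|^2/t}$.

We differentiate in the largest coordinate first. Put
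$$h_k=4^{k-n-1}d_k,\qquad w_k=\partial_{k+1}\cdots\partial_nw,\qquad M_k=\sup_{D(h_{k+1})}|w_k|.$$
Suppose that Lemma 3.1 applies to $w_k$ on $D(h_{k+1})$ with index $k$, as it does for $k=n$. On $D(2h_k)\subset D(h_{k+1}/2)$ we have
$$|w_k|\le CM_k(d_k/d_{k+1})^{\gamma_{F_k}}.$$
Indeed, this is trivial if $d_k=\ell$. Otherwise $z_i\le2d_k$ there for all $i\le k$, and part (a) applies.

The coordinates $z_k,\dots,z_n$ are positive on $D(2h_k)$, so part (b) applies there with index $k-1$. It continues the induction and gives
$$M_{k-1}\le CM_k\,d_k^{-1}(d_k/d_{k+1})^{\gamma_{F_k}}.$$
Multiply these inequalities and use $\prod_{k\le n}d_k=\ell^n\prod_{k\le n}(d_k/d_{k+1})^k$. ∎

The two critical exponents come from integrating this weight over volumes and over hyperplanes. Write $p'=p/(p-1)$.

**Lemma 3.3.** *Uniformly in $0<t\le T$:*

*(a) if $p>p_H$, then $\|P_tf\|_{L^p(Q)}\le C\|f\|_{L^p(Q)}$;*

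*(b) if $p>p_S$, then, uniformly over the slices $\Pi=\{y\in Q:y_i=a\}$ with $0<a<1$,*
$$\Big\|\int_\Pi\Gamma_t(\cdot,y)f(y)\,dy\Big\|_{L^p(Q)}\le Ct^{-1/(2p')}\|f\|_{L^p(\Pi)}.$$

*Proof.* Put $e_F=p'(\gamma_F-k_F)+k_F$, which equals $1$ for facets. By (2.1), we can choose the $\gamma_F$ so that every other $e_F$ is positive in case (a) and exceeds $1$ in case (b).

Divide $Q$ into cubes $\Delta$ of side $\ell$. On one such cube, some number $m$ of the coordinates lie within $\ell$ of $\{0,1\}$, and the others do not affect $\omega_t$. Split $\Delta$ according to the order of these $m$ distances. On each piece the faces $F_1,\dots,F_m$ are fixed. Write $e_k=e_{F_k}$ and $s_k=d_k/d_{k+1}\in(0,1)$ for $k\le m$.

The normalized volume element is $\prod_ks_k^{k-1}ds_k$. The piece therefore contributes $\prod_k\int_0^1s^{e_k-1}ds$ to the average of $\omega_t^{p'}$, and
$$\int_\Delta\omega_t^{p'}\le C\ell^n.$$

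On a slice, the same calculation applies if $y_i$ is not among the $m$ coordinates. If it has rank $j\le m$, use the $s_k$ with $k\ne j$ as variables. The change from $(\log d_k)_{k\ne j}$ to $(\log s_k)_{k\ne j}$ has determinant one. Thus $\omega_t^{p'}$ times the normalized surface element equals
$$\prod_{k<j}s_k^{e_k}\ \prod_{k\ge j}s_k^{e_k-1}\ \prod_{k\ne j}\frac{ds_k}{s_k}.$$
In case (b), the factor $s_j^{e_j-1}$ is at most one and all other exponents are positive. Hence $\int_{\Delta\cap\Pi}\omega_t^{p'}\le C\ell^{n-1}$.

For $x$ in a cube $\Delta'$, Proposition 3.2 and Hölder's inequality now give
$$|P_tf(x)|\le C\ell^{-n/p}\sum_\Delta e^{-c\,\mathrm{dist}(\Delta,\Delta')^2/\ell^2}\|f\|_{L^p(\Delta)}.$$
Young's inequality for sequences proves (a). For (b), the same bound holds with $\ell^{-n/p-1/p'}$ and $\|f\|_{L^p(\Delta\cap\Pi)}$. ∎

## 4 Residual Bounds on the Hypercube

We now restore the drift and prove that the loss controls the critic above the critical exponent. We then give a sampling law for which every $p>1$ suffices.

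### 4.1 Uniform sampling

**Theorem 4.1.** *Let $*\in\{H,S\}$ and $p_*<p<\infty$. There is $C=C(n,p,\Sigma,T,\|b\|_\infty)$ such that*
$$\sup_{0\le t\le T}\|\widehat V(t,\cdot)-V(t,\cdot)\|_{L^p(Q)}\le C\,\mathcal R_p(\widehat V)\qquad\text{for all }\widehat V\in\mathcal C_*.$$

*Proof.* Write $\int R_N\,dK$ for the sum of the integrals against the $2n$ regulators, each with the normal of its own facet. Itô's formula gives
$$(\widehat V-V)(t,x)=\mathbb E_{t,x}\Big[R_T(X_T)-\int_t^TR_B\,ds+\int_t^TR_N\,dK\Big].\tag{4.1}$$
Let $\mathbb P^0$ be the Girsanov measure under which $X$ has no drift. Both $d\mathbb P/d\mathbb P^0$ and the regulators have moments of all orders, bounded in terms of $n,\Sigma,T$ and $\|b\|_\infty$. For $\theta>1$, Hölder's inequality therefore yields $|\widehat V-V|\le CU$, where
$$U(t,x)^\theta=\mathbb E^0_{t,x}\Big[|R_T(X_T)|^\theta+\int_t^T|R_B|^\theta ds+\int_t^T|R_N|^\theta dK\Big].\tag{4.2}$$

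Choose $\theta$ so that $q=p/\theta>p_*$. By Lemma 3.3(a), the first two terms have $L^q(Q)$ norm at most $C\mathcal R_p^\theta$. This settles the hard case.

For the last term, consider the facet $x_i=0$. Let $f=|R_N|^\theta$ there, extended independently of $x_i$. Almost surely, the measures $\frac{\Sigma_{ii}}{2\varepsilon}\mathbf 1_{\{X^i_s<\varepsilon\}}ds$ converge weakly to $dK^{-,i}_s$ as $\varepsilon\to0$. Fatou's lemma, Minkowski's inequality and Lemma 3.3(b) give
$$\Big\|\mathbb E^0_{t,\cdot}\int_t^Tf\,dK^{-,i}\Big\|_{L^q(Q)}\le C\int_t^T(s-t)^{-1/(2q')}\|f(s,\cdot)\|_{L^q}\,ds\le C\|R_N\|_{L^p}^\theta .$$
The other facets are treated in the same way. Hence $\|U(t,\cdot)\|_{L^p}\le C\mathcal R_p$. ∎

The constant is uniform over bounded adapted drifts, so the argument also applies to optimal control.

**Corollary 4.2.** *In the setting of Theorem 4.1, define the loss with*
$$R_B=\partial_t\widehat V+\mathcal L_0\widehat V+\max_{a\in A}\{b(\cdot,a)\cdot\nabla\widehat V+r(\cdot,a)\}.$$
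*Let $\widehat\mu$ be a Borel maximizer and $V^{\rm opt}$ the optimal value, with the dynamics understood in the weak sense. Then*
$$\sup_t\|(V^{\rm opt}-V^{\widehat\mu})(t,\cdot)\|_{L^p(Q)}\le C\mathcal R_p(\widehat V).$$

*Proof.* Itô's formula and the Hölder estimate above show that every control has value at most $\widehat V+CU$. They also show that $V^{\widehat\mu}\ge\widehat V-CU$. ∎

### 4.2 A sampling law for all covariances

Consider the probability density on $(0,1)$ given by
$$\varpi(y)=\frac{\log2}{2\delta\log^2\delta},\qquad\delta=\min(y,1-y).$$
To sample it, choose an endpoint at random and move inward by $2^{-1/\xi}$, with $\xi$ uniform on $(0,1)$. Let $\mathcal R_{p,\varpi}$ be the loss in which the free spatial coordinates, in $Q$ and on each facet, are drawn independently from $\varpi$.

**Theorem 4.3.** *For every positive definite $\Sigma$ and every $1<p<\infty$, the bound of Theorem 4.1 holds on all of $\mathcal C_S$ with $\mathcal R_{p,\varpi}$ in place of $\mathcal R_p$.*

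*Proof.* Take all $\gamma_F$ with $k_F\ge2$ equal to one $\gamma\in(1,2)$ sufficiently close to $1$. Since $d_k/\ell\ge\delta_k$,
$$\omega_t(y)=\Big(\frac{d_2}\ell\Big)^{\gamma-2}\prod_{k=3}^n\frac\ell{d_k}\le\delta_2^{\gamma-1}\prod_{k=2}^n\delta_k^{-1}\le C\prod_{k=2}^n\varpi(\delta_k).$$
In the last step, the factor $\delta_2^{\gamma-1}$ absorbs the logarithms.

We have $\varpi\ge c$, and $\varpi(\delta)\le C\varpi(\delta')$ for $\delta'\le\delta\le1/2$. Proposition 3.2 therefore gives, for every $i$,
$$\int_Q\Gamma_t(x,y)\,dx\le C\prod_{j\ne i}\varpi(y_j)\le C\prod_j\varpi(y_j).$$
Take $\theta=p$ in (4.2) and integrate over $x$, approximating the regulators as before. This gives $\|U(t,\cdot)\|_{L^p}\le C\mathcal R_{p,\varpi}$. ∎

## 5 Failure at and below the Critical Exponents

This section shows that Theorem 4.1 is sharp, including at the endpoints. The construction places a fictitious reward near a face, small in $L^p$ but large along trajectories. We first check that hard critics can approximate the resulting value functions.

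**Lemma 5.1.** *Let $\psi\in C(Q)$, and let $f$ be continuous and uniformly Lipschitz in $x$. Put $w(t,x)=\mathbb E_{t,x}[\psi(X_T)+\int_t^Tf(s,X_s)ds]$. There are $w_j\in\mathcal C_H$ such that $w_j\to w$ uniformly and $\mathcal Aw_j+f\to0$ in every $L^m$, $m<\infty$.*

*Proof.* We begin with the driftless semigroup and $\varphi\in C^1(Q)$. Let $\tau_i$ be the exit time of $x_i+B^i$ from $(0,1)$. The coordinate $X^i_t$ depends on $x$ only through $x_i$, and is $1$-Lipschitz in it. Its derivative is $1$ if $\tau_i>t$. If $\tau_i<t$, the free path almost surely overshoots the endpoint, so nearby solutions coalesce and the derivative is $0$. This gives a formula of the type found by Deuschel and Zambotti (2005):
$$\partial_iP_t\varphi(x)=\mathbb E_x[\partial_i\varphi(X_t);\tau_i>t].\tag{5.1}$$
In particular, $\partial_iP_t\varphi\to0$ as $x_i\to0$ or $1$.

We next use coupling by change of measure (Arnaudon, Thalmaier and Wang, 2006). Start a second process at the point obtained by increasing $x_j$ by $\varepsilon$. Drive it by the same noise, and give its $j$th coordinate the drift $-\varepsilon/t$ until the two processes meet. Reflection only reduces the gap, so they agree at time $t$. By Girsanov's theorem and Pinsker's inequality, the added drift changes the law by at most $C\varepsilon/\sqrt t$ in total variation.

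The two free paths differ by at most $\varepsilon$. The indicators in (5.1) can therefore differ only if the minimum or maximum of $x_i+B^i$ on $[0,t]$ is within $\varepsilon$ of an endpoint. This event has probability at most $C\varepsilon/\sqrt t$. Consequently,
$$\|P_t\varphi\|_{C^{1,1}(Q)}\le Ct^{-1/2}\|\varphi\|_{C^{0,1}(Q)},\qquad\partial_\nu P_t\varphi=0.\tag{5.2}$$
By approximation, this holds for all Lipschitz $\varphi$. The strong Markov property shows that $P_t\varphi$ is caloric in $Q^\circ$.

Now let $\psi=0$. By (5.2), the map
$$v\mapsto\int_t^TP_{s-t}\big[(f+b\cdot\nabla v)(s,\cdot)\big]\,ds$$
is a contraction on continuous functions with finite norm $\sup_te^{-\kappa(T-t)}\|v(t,\cdot)\|_{C^{1,1}}$, for large $\kappa$. Its fixed point satisfies $\partial_\nu v=0$ and $v(T,\cdot)=0$. It also satisfies $\mathcal Av=-f$ in distributions, so $\partial_tv$ is bounded.

The even $2$-periodic extension of $v$ in each coordinate is still $C^{1,1}$ in $x$. Extend it constantly in time, and convolve with product Fejér kernels in $x$ and mollifiers in $t$. This gives $w_j\in\mathcal C_H$ with $w_j\to v$ uniformly and $\mathcal Aw_j\to-f$ boundedly and in every $L^m$. Since $X_s$ has a density for $s>t$, Itô's formula for $w_j$ shows that $v=w$.

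If $\psi$ is a cosine polynomial, apply this to $w-\psi$, with source $f+\mathcal A\psi$. The general case follows from the Stone–Weierstrass theorem and a diagonal argument. ∎

The next lemma gives the lower bound that matches Proposition 3.2.

**Lemma 5.2.** *For every face $F$ and $\delta>0$ there is $c>0$ such that, for all sufficiently small $\varepsilon$,*
$$\mathbb P_{t,x}\big(\mathrm{dist}_\infty(X_s,F)\le\varepsilon\big)\ge c\,\varepsilon^{\lambda_F}\qquad\text{whenever }x\in Q\text{ and }s-t\ge\delta .$$

*Proof.* We may assume $F=\{x_i=0,\ i\in I\}$. Consider the time-reversed path
$$Y^i_u=\varepsilon-(B^i_s-B^i_{s-u})-\|b\|_\infty u,\qquad i\in I,\quad0\le u\le\delta.$$
Let $E$ be the event that $Y$ stays in the open orthant and $Y_\delta\in(1,2)^I$. The Girsanov factor that removes the constant drift is bounded below on $E$. Hence (E2) and Fatou's lemma give $\mathbb P(E)\ge c\varepsilon^{\lambda_F}$.

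For $i\in I$, let $s-u$ be the last zero of $X^i$ in $[s-\delta,s]$, and take $u=\delta$ if there is none. The lower regulator is constant on $[s-u,s]$, so
$$X^i_s\le X^i_{s-u}+\varepsilon-Y^i_u.$$
On $E$, the right side is less than $\varepsilon$ in both cases. ∎

**Theorem 5.3.** *Let $*\in\{H,S\}$ and $1<p\le p_*$. There are $\widehat V_N\in\mathcal C_*$ such that*
$$\mathcal R_p(\widehat V_N)\to0\qquad\text{and}\qquad\inf_{[0,T-\delta]\times Q}\widehat V_N\to+\infty\quad\text{for every }\delta\in(0,T).$$
*Their Bellman residuals can be made to tend to zero in every $L^m$, $m<\infty$. In the hard case, one can instead make their terminal residuals tend to zero uniformly.*

*Proof.* Take a face attaining the relevant maximum in (2.1). We may assume that it is $F=\{x_i=0,\ i\in I\}$. Write $k=k_F$, $\lambda=\lambda_F$ and $\zeta(x)=\sum_{i\in I}x_i$. Fix $\eta\in(1/p,1)$ and a small $\varepsilon_0<1/(k+1)$, and set
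$$\varepsilon_j=2^{-j}\varepsilon_0,\qquad\chi_j=(k+1-\zeta/\varepsilon_j)_+,\qquad\psi_N=N^{-\eta}\sum_{j=1}^N\varepsilon_j^{-\lambda}\chi_j^2 .$$
Since $\chi_j\ge1$ where $\mathrm{dist}_\infty(\cdot,F)\le\varepsilon_j$, Lemma 5.2 gives, for large $N$,
$$\mathbb E_{t,x}\psi_N(X_s)\ge c_\delta N^{1-\eta}\qquad\text{if }s-t\ge\delta/2.\tag{5.3}$$
Summing a geometric series gives, for each $a>0$,
$$\sum_{j=1}^N\varepsilon_j^{-a}\mathbf 1_{\{\chi_j>0\}}\le C(\zeta+2^{-N})^{-a}.\tag{5.4}$$

*Hard constraint.* Here $p\lambda\le k$, so (5.4) yields
$$\|\psi_N\|_{L^p}^p\le CN^{-\eta p}\int_Q(\zeta+2^{-N})^{-k}dx\le CN^{1-\eta p}\to0.$$
Let $w_N$ be the value function with terminal reward $g+\psi_N$. By (5.3), it tends to infinity uniformly on $[0,T-\delta]\times Q$. Lemma 5.1 provides $\widehat V_N\in\mathcal C_H$ with
$$\|\widehat V_N-w_N\|_\infty+\|\mathcal A\widehat V_N+r\|_{L^N}\le1/N.$$
These critics have the required properties. For the last assertion of the theorem, add $\psi_N$ to $r$ instead of $g$.

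*Soft constraint.* Here $k\ge2$ and $p(\lambda-1)\le k-1$. Let
$$v_N=N^{-\eta}\sum_{j=1}^N\varepsilon_j^{2-\lambda}\chi_j^4\ge0.$$
If $\varepsilon_0$ is small enough, then
$$\mathcal A(\varepsilon_j^2\chi_j^4)=\chi_j^2\Big(6\sum_{i,l\in I}\Sigma_{il}-4\varepsilon_j\chi_j\sum_{i\in I}b_i\Big)\ge c\chi_j^2 .$$
Thus $\mathcal Av_N\ge c\psi_N$. Let $w_N$ be the value function with running reward $r+\mathcal Av_N$ and terminal reward $g$. By Lemma 5.1, choose $\widetilde w_N\in\mathcal C_H$ with
$$\|\widetilde w_N-w_N\|_\infty+\|\mathcal A\widetilde w_N+r+\mathcal Av_N\|_{L^N}\le1/N,$$
and put $\widehat V_N=v_N+\widetilde w_N$.

By (5.3), $\widehat V_N$ diverges as claimed. Its Bellman residual tends to zero in every $L^m$. Its terminal residual is $v_N+o(1)$, and its Neumann residual is $\partial_\nu v_N$. The latter vanishes except on the facets $x_i=0$ with $i\in I$, where $\zeta$ is a sum of $k-1$ free coordinates. By (5.4),
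$$v_N+|\nabla v_N|\le CN^{-\eta}(\zeta+2^{-N})^{1-\lambda}.$$
The $p$th power of the right side has integral at most $CN^{1-\eta p}$ over each of these facets and over $Q$. Hence $\mathcal R_p(\widehat V_N)\to0$. ∎

**Remark 5.1.** Networks with tanh activation are dense in $C^2$ on compact sets (Hornik, 1991). The critics in Theorem 5.3 can therefore be taken to be networks of growing width, with raw or cosine inputs.

**Remark 5.2.** Bo et al. (2026) test the Bellman equation through a martingale condition along trajectories, and sample terminal states from $Q$. The hard counterexample also passes this test. Indeed, $\widehat V_N(s,X_s)+\int_0^sr\,du$ differs from a martingale by $\int_0^sR_B\,du$. Since $R_B\to0$ in every $L^m$, the proof of Theorem 4.1 gives $\mathbb E\int_0^T|R_B|^2ds\to0$ for any initial law with bounded density. The Neumann condition holds exactly, and the terminal $L^p$ penalty tends to zero under any bounded sampling density. The soft counterexample concerns $\mathcal R_p$ only, because trajectory increments also detect $R_N$ through the regulators.

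## 6 The Mean-Square Loss

We finally specialize to $p=2$. Say that a constraint *certifies* if the bound of Theorem 4.1 holds for its critic class. By Theorems 4.1 and 5.3:

- the hard constraint certifies if and only if $\lambda_F>k_F/2$ for every face;
- the soft constraint certifies if and only if $\lambda_F>(k_F+1)/2$ whenever $k_F\ge2$.

The exponents depend only on the correlation matrix $R$ of $B$, so we normalize the variances to one. In the experiments of Bo et al. (2026), $R$ is the identity and both constraints certify.

### 6.1 Low dimensions

**Corollary 6.1.**

*(a) For $n=2$ and correlation $\rho$, the hard constraint always certifies. The soft constraint certifies if and only if $|\rho|<1/2$.*

*(b) For $n\ge3$, neither constraint certifies if all correlations have a common value sufficiently close to $1$.*

*(c) If all correlations equal $1/2$, the hard constraint certifies if and only if $n\le4$.*

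*Proof.* (a) The smallest vertex exponent is $\pi/\arccos(-|\rho|)$. It always exceeds $1$, and exceeds $3/2$ exactly when $|\rho|<1/2$.

(b) As the common correlation tends to $1$, the cone attached to the vertex $0$ contains circular cones whose half-angles tend to $\pi/2$. Its exponent therefore tends to $1$, and $p_H\to n$.

(c) By Slepian's inequality, the smallest exponent in codimension $k$ belongs to the face $x_1=\dots=x_k=0$. Call it $\lambda_k$, and put $\lambda_0=0$. Write $B^i=(W^0-W^i)/\sqrt2$ with independent standard Brownian motions. Then $\tau_{\mathbf 1}$ is the capture time of a prey $W^0$ by $k$ pursuers.

Conditioning on $W^0$ gives $\mathbb P(\tau_{\mathbf 1}>t)=\mathbb E[\xi_t^k]$, where $\xi_t$ does not depend on $k$. By Hölder's inequality and (E1), the sequence $\lambda_k$ is concave.

We use two published computer-assisted bounds. Ratzkin and Treibergs (2009) proved that the mean capture time is finite for four pursuers, that is, $\lambda_4>2$. Concavity gives $\lambda_k>k/2$ for $1\le k\le4$.

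For $k=3$, the spherical section is the triangle with three angles $2\pi/3$. Dahne and Salvy (2020) certified that its first Dirichlet eigenvalue is $5.159\ldots$, which is less than $\frac{11}6\cdot\frac{17}6$. Thus $\lambda_3<11/6$. Since $\lambda_2=3/2$, concavity gives $\lambda_5\le3\lambda_3-2\lambda_2<5/2$. ∎

### 6.2 High dimensions

Let $R^F$ be the correlation matrix of $B^F$, and set $\Lambda=\max_F\mathbf 1^\top R^F\mathbf 1/k_F$. The following criteria do not involve the dimension. The use of Gaussian inequalities to estimate exit exponents follows Li and Shao (2001).

**Corollary 6.2.** *We have $p_H\le\|R\|_{\rm op}$, so the hard constraint certifies if $\|R\|_{\rm op}<2$. Neither constraint certifies if $\Lambda\ge16$. In particular, with a common correlation $\rho\ge0$, the hard constraint certifies if $(n-1)\rho<1$ and fails if $(n-1)\rho\ge15$.*

*Proof.* Fix a face with $k=k_F\ge2$. Let $a=1/\|R\|_{\rm op}$ and $h(y)=\prod_iy_i^a$. With $u_i=1/y_i$,
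$$\mathrm{Tr}(R^F\nabla^2h)=h\,(a^2u^\top R^Fu-a|u|^2)\le0.$$
Thus $h$ is a positive supersolution on the orthant, homogeneous of degree $ka$. Barta's eigenvalue inequality on the spherical section gives $\lambda_F\ge ka$. This proves the first assertion.

Now let $F$ attain $\Lambda\ge16$. Deleting coordinate $i$ and using maximality gives $\Lambda k-2(R^F\mathbf 1)_i+1\le\Lambda(k-1)$. Every entry of $v=4R^F\mathbf 1/\Lambda$ therefore exceeds $2$.

Consider the stationary Ornstein–Uhlenbeck process $Z_u=e^{-u}B^F_{e^{2u}}$ on $[0,L]$, with $L\ge1$. By (E1), it stays in the positive orthant with probability at most $Ce^{-\lambda_FL}$. It does stay there if $|Z^i_u-v_i|\le2$ for all $i$ and $u$.

The constant path $v$ has squared Cameron–Martin norm
$$(1+L/2)\,v^\top(R^F)^{-1}v=(1+L/2)\,16k/\Lambda.$$
Shift by this path and apply Jensen's inequality on the resulting symmetric event. Then apply the Gaussian correlation inequality (Royen, 2014), which states that symmetric convex events of a centered Gaussian law are positively correlated. We obtain
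$$Ce^{-\lambda_FL}\ge e^{-(8+4L)k/\Lambda}\ \mathbb P\Big(\sup_{u\le L}|Z^1_u|\le2\Big)^k.$$

The last probability decays at the rate given by the first Dirichlet eigenvalue of $-f''+xf'$ on $(-2,2)$. This eigenvalue is below $1/4$. Indeed, the even solution of $f''-xf'+f/4=0$ with $f(0)=1$ has only negative Taylor coefficients after the first, and
$$f(2)<1-0.5-0.291-0.145-0.059-0.020<0.$$
Letting $L\to\infty$ gives $\lambda_F\le4k/\Lambda+k/4\le k/2$.

For a common correlation $\rho\ge0$, both $\|R\|_{\rm op}$ and $\Lambda$ equal $1+(n-1)\rho$. ∎
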